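# History Filtering in Imperfect Information Games: Hardness from First Principles

Claude

*Autonomous unpublished manuscript*

## Abstract

Search in imperfect information games often begins by finding a history that explains the public observations. The main hardness theorem of Solinas, Rebstock, Sturtevant and Buro (2023) states that this task is FNP-complete for some joint policy in their game 3-FSAT-GAME. Their proof identifies the task with 3-SAT, so its substance lies in the Cook–Levin theorem.

We prove the same theorem, for the same game, directly from the definition of FNP. The policy chooses random bits and appends a verifier's verdict on them. The observations reveal the instance and the verdict, but not the witness. No computation is encoded as a formula, and no earlier completeness result is used. The argument also gives FNP-completeness for a single fixed game with one world state and five actions.

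## 1 Introduction

Depth-limited search in games such as poker starts from the histories that agree with what all players have seen (Moravčík et al., 2017; Brown et al., 2020). Solinas et al. (2023) call the computation of these histories *history filtering*. Their Theorem 1 shows that constructing even one of them can be FNP-complete. This motivates the rest of their paper, which treats enumeration and sampling in special classes of games.

In their hard game, a player secretly picks a truth assignment, and the public then sees clauses that it satisfies. Under the uniform policy, constructing a history is exactly the search version of 3-SAT. The work is therefore in the completeness of 3-SAT (Cook, 1971; Levin, 1973), which they take as known. Its standard proof lays out a verifier's computation as a table, expresses the correctness of the table by local Boolean constraints, and converts those constraints to clauses of width three.

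We show that all three steps can be dropped. A filtered history must agree with the observations, and it must also have positive probability under the policy. A policy may be any polynomial-time program, so it can simply run the verifier. The observations then only have to fix individual bits. The one outside fact we use is that a Turing machine can be simulated with polynomial overhead.

## 2 Background

This section fixes notation and describes the earlier work on which we draw.

### 2.1 Games, Policies, and Reach Probabilities

A factored observation stochastic game, or FOSG (Kovařík et al., 2022), starts in a world state $w^0$. At each step the players take a joint action, the game moves to a possibly random next state, and public and private observations are emitted. A **history** $h$ records a finite legal play. Its **public state** $s_{pub}(h)$ is its sequence of public observations.

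A **joint policy** $\pi$ gives each player a distribution over actions as a function of what that player has observed. The **reach probability** $P^\pi(h)$ is the product of the action and chance probabilities along $h$. As in Solinas et al. (2023), policies must be evaluable in time polynomial in the size of their input.

### 2.2 Search Problems and Reductions

Let $R$ be a relation on bit strings, and call $y$ a **solution** for $x$ if $xRy$. The **construction problem** asks for a solution for $x$ when one exists. It is in **FNP** if solutions have polynomially bounded length and $R$ is decidable in polynomial time. In that case there are a Turing machine $M$ accepting exactly the pairs in $R$ and an integer polynomial $p$ such that

$$xRy \implies |y|\le p(|x|) \text{ and } M \text{ accepts } (x,y) \text{ within } p(|x|) \text{ steps.} \tag{1}$$

A **reduction** from $R$ to $R'$ consists of two polynomial-time maps. The first sends $x$ to an instance $x'$ that has a solution whenever $x$ does. The second turns $x$ and any solution for $x'$ into a solution for $x$. A problem in FNP is **FNP-complete** if every problem in FNP reduces to it.

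We use the basic fact that, given a machine's description and an input, $t$ steps of the machine can be simulated in time polynomial in $t$ and the lengths of the two strings.

### 2.3 Hardness of Filtering and Conditioning

Richards and Amir (2012) studied history filtering as *information set generation* and solved it by constraint satisfaction. The theorem we prove, its game, and the filtering relation are due to Solinas et al. (2023). Theirs is the only earlier proof we know.

Both ingredients of our proof are classical. The first is the generic complete problem of bounded machine acceptance (Goldreich, 2008, Section 2.3.2; Arora and Barak, 2009, Theorem 2.9). Lemma 1 below is a padded form of that textbook construction, and we prove it in full. The second is to append a computed verdict to random bits and then condition on the verdict, as Cooper (1990) did for Bayesian networks.

Related hardness results for sequence models are given by Lin et al. (2021) and Pachet and Roy (2026). The latter work is closest to our Section 4.2. It studies exact decoding and conditioning of autoregressive models by reduction from SAT, with the model as part of the input. Our contribution is to place the two ingredients in one fixed policy, which removes Cook–Levin from the proof of the filtering theorem.

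## 3 History Computation and Witness Checking

We now state the filtering relation and define the test that our policies will run.

### 3.1 The Filtering Relation

**Definition 1 (FILTER; Solinas et al., 2023).** For a game $G$ and a joint policy $\pi$,

$$\texttt{FILTER}(G,\pi)=\{(S,h): s_{pub}(h)=S,\ P^\pi(h)>0\}.$$

The input is $S$; neither $G$ nor $\pi$ is part of it. The original definition writes $P^\pi(h\mid S)>0$. This is the same condition, with the understanding that a public state of probability zero has no solutions.

### 3.2 A Test for Witnesses

For a bit string $s$, write $\langle s\rangle=1^{|s|}0s$. Consecutive fields of this form can be read from left to right in only one way.

**Definition 2.** Let $V(z)=1$ if $z=\langle M\rangle\langle x\rangle\langle y\rangle 0^j$, where $j\ge0$ and $M$ describes a Turing machine that accepts $(x,y)$ within $|z|$ steps. Otherwise let $V(z)=0$.

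Parsing $z$ and simulating $M$ computes $V$ in polynomial time. Every FNP problem amounts to extending a given prefix to a string that passes this test. All numbered statements are proved in the supplementary material.

**Lemma 1.** *Let $R$, $M$ and $p$ be as in (1). Given $x$, put $d=\langle M\rangle\langle x\rangle$ and $n=|d|+2p(|x|)+1$. Reading the third field is a bijection from*

$$Z_x=\{z\in\{0,1\}^n : z \text{ begins with } d,\ V(z)=1\}$$

*to the set of solutions for $x$.*

## 4 Complexity of Filtering Histories

To prove hardness, it is now enough to find a public state whose reachable histories correspond to $Z_x$. We do so first in the game of Solinas et al., and then in a fixed finite game.

### 4.1 FNP-Completeness of Construction

**Definition 3 (3-FSAT-GAME; Solinas et al., 2023).** The game has two players and a size parameter $m$. Player 1 opens by secretly choosing $w\in\{0,1\}^m$, which is the world state from then on. Afterwards there is only one legal joint action. Each time it is taken, the public sees a random three-literal clause that is true under $w$. Every such clause has positive probability. Rewards are arbitrary.

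We make two encoding conventions explicit. First, $m$ varies with the instance, as it does in the original reduction, so we write the first public observation as $1^m$. Second, the clauses drawn are chance outcomes and are recorded in the history.

Let $S=(1^m,c_1,\dots,c_k)$. For each $w$ satisfying all the $c_i$, exactly one history $h(w,S)$ opens with $w$ and has public state $S$. Its reach probability is the probability $\pi_1(w)$ of that opening times a positive chance factor. Hence the solutions for $S$ are

$$\{h(w,S): w\in\{0,1\}^m \text{ satisfies } c_1,\dots,c_k \text{ and } \pi_1(w)>0\}. \tag{2}$$

**Theorem 1 (Solinas et al., 2023).** *For some joint policy $\pi$ evaluable in polynomial time, construction for* FILTER(3-FSAT-GAME, $\pi$) *is FNP-complete.*

In our proof, player 1 draws $z$ uniformly and opens with $z$ followed by the bit $V(z)$. The clauses say only that the opening looks like

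$$\underbrace{\;d\;}_{\text{verifier and instance}}\quad\underbrace{\;?\;?\;\cdots\;?\;}_{\text{padded witness}}\quad\underbrace{\;1\;}_{\text{verdict}}.$$

Every reachable history that fits this pattern contains a witness.

### 4.2 Construction in a Fixed Finite Game

Theorem 1 needs $m$ to vary: for fixed $m$, one can test all $2^m$ openings in polynomial time. It is therefore a statement about a family of games, whereas Solinas et al. set up FILTER for one fixed game with finite state and action sets. Our argument covers that setting too, because the bits can be played one at a time.

**Definition 4 (BIT-GAME).** There is one player and one world state. The five actions are *show 0*, *show 1*, *hide 0*, *hide 1* and *claim*, and all are always legal. The player observes each action. So does the public, except that both *hide* actions appear as "?". Rewards are arbitrary, and, as in 3-FSAT-GAME, the length of play is unbounded.

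**Theorem 2.** *For some policy $\pi$ evaluable in polynomial time, construction for* FILTER(BIT-GAME, $\pi$) *is FNP-complete.*

Here the policy is willing to *claim* exactly when the bits played so far pass the test $V$.

## 5 Discussion and Conclusions

We have derived the FNP-completeness of history construction from the definitions. The computation table, its local constraints and the conversion to width three are replaced by Definition 2 and the short Lemma 1. They do not reappear elsewhere, since the formulas in our reduction are just conjunctions of literals. The same argument handles a fixed finite game, which the reduction from 3-SAT in the original proof does not.

The two proofs supply different policies for the existence claim in Theorem 1. The original uses the uniform policy, and our argument says nothing about that policy. By (2), completeness for the uniform policy is the Cook–Levin theorem for 3-SAT in other notation. Our simplification comes from using the choice of policy that the theorem allows.

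## References

S. Arora and B. Barak. *Computational Complexity: A Modern Approach.* Cambridge University Press, 2009.

N. Brown, A. Bakhtin, A. Lerer and Q. Gong. Combining deep reinforcement learning and search for imperfect-information games. *NeurIPS*, 2020.

S. A. Cook. The complexity of theorem-proving procedures. *STOC*, 151–158, 1971.

G. F. Cooper. The computational complexity of probabilistic inference using Bayesian belief networks. *Artificial Intelligence*, 42:393–405, 1990.

O. Goldreich. *Computational Complexity: A Conceptual Perspective.* Cambridge University Press, 2008.

V. Kovařík, M. Schmid, N. Burch, M. Bowling and V. Lisý. Rethinking formal models of partially observable multiagent decision making. *Artificial Intelligence*, 303, 2022.

L. A. Levin. Universal sequential search problems. *Problems of Information Transmission*, 9(3):265–266, 1973.

C.-C. Lin, A. Jaech, X. Li, M. R. Gormley and J. Eisner. Limitations of autoregressive models and their alternatives. *NAACL*, 2021.

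M. Moravčík et al. DeepStack: Expert-level artificial intelligence in heads-up no-limit poker. *Science*, 356:508–513, 2017.

F. Pachet and P. Roy. Hidden biases in conditioning autoregressive models. arXiv:2604.07855, 2026.

M. Richards and E. Amir. Information set generation in partially observable games. *AAAI*, 549–555, 2012.

C. Solinas, D. Rebstock, N. R. Sturtevant and M. Buro. History filtering in imperfect information games: Algorithms and complexity. *NeurIPS*, 2023. arXiv:2311.14651.

## 6 Supplementary Material

### Proofs of Theorems

**Lemma 1.** *Reading the third field is a bijection from $Z_x$ to the set of solutions for $x$.*

*Proof.* If $z\in Z_x$, its first two fields are $M$ and $x$. Since $V(z)=1$, we have $z=d\langle y\rangle0^j$ with $M$ accepting $(x,y)$. So $xRy$, and $y$ determines $z$ because $|z|=n$.

Conversely, let $xRy$. By (1), $d\langle y\rangle$ has length at most $n$, and $M$ accepts $(x,y)$ within $p(|x|)\le n$ steps. Padding $d\langle y\rangle$ with zeros to length $n$ therefore gives an element of $Z_x$. ∎

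**Theorem 1.** *For some joint policy $\pi$ evaluable in polynomial time, construction for* FILTER(3-FSAT-GAME, $\pi$) *is FNP-complete.*

*Proof.* Let player 1 open with $w\in\{0,1\}^m$ with probability

$$\pi_1(w)=\begin{cases}2^{-(m-1)}&\text{if } w_m=V(w_1\cdots w_{m-1}),\\ 0&\text{otherwise.}\end{cases}$$

These probabilities sum to one and are computable in polynomial time. All later actions are forced, so this defines $\pi$.

The problem is in FNP. The history $h(w,S)$ has $k+1$ steps of $O(m)$ bits each, and $k,m\le|S|$. Membership in (2) is tested by checking the form of the history and evaluating the $k$ clauses and $V$.

For hardness, take any $R$ in FNP and any instance $x$. Let $d$ and $n$ be as in Lemma 1, and put $m=n+1$. Let $S_x$ consist of $1^m$ followed by clauses asserting

$$w_i=d_i\quad(1\le i\le|d|),\qquad w_m=1.$$

Each assertion is a literal $\ell$, written as the clause $\ell\vee\ell\vee\ell$. The public state $S_x$ is computable from $x$ in polynomial time.

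An opening $w$ satisfies these clauses and has $\pi_1(w)>0$ exactly when $w=z1$ for some $z\in Z_x$. By (2) and Lemma 1, $S_x$ has a solution if and only if $x$ does, and the third field of the opening of any solution for $S_x$ is a solution for $x$. This is the required reduction. ∎

**Theorem 2.** *For some policy $\pi$ evaluable in polynomial time, construction for* FILTER(BIT-GAME, $\pi$) *is FNP-complete.*

*Proof.* Let $z$ be the string of bits shown or hidden so far, which the player knows. Let $\pi$ be uniform on all five actions if $V(z)=1$, and uniform on the four bit actions otherwise. A history with $t$ observations has size $O(t)$ and is checked with at most $t$ evaluations of $V$, so the problem is in FNP.

Given $R$ and $x$, take $d$ and $n$ from Lemma 1. Let $S_x$ show the bits of $d$, continue with $n-|d|$ copies of "?", and end with *claim*. Its histories correspond to the strings $z\in\{0,1\}^n$ that begin with $d$. Every bit action has positive probability, and the final *claim* does exactly when $V(z)=1$. The solutions for $S_x$ thus correspond to $Z_x$, and Lemma 1 completes the reduction. ∎

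### Alternative Conventions

Theorem 1 also holds under the following readings of the definitions.

*Clauses must have three distinct variables.* Replace $\ell\vee\ell\vee\ell$ by the four clauses $\ell\vee\pm u\vee\pm v$, where $u$ and $v$ are two other variables and $\pm$ ranges over both polarities. Their conjunction is equivalent to $\ell$.

*The parameter $m$ is the number of variables occurring in $S$.* Append to $S_x$ the clauses $w_m\vee w_i\vee w_{i+1}$ for $1\le i\le m-2$. They mention every variable and follow from $w_m=1$, so the possible openings do not change.

*The input is promised to have positive probability.* Given a polynomial-time algorithm for such inputs, run it on an arbitrary $S$ up to its time bound and verify the output. This finds a solution whenever one exists, so the promise does not make the problem easier.
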